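\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbf{p}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RT}{\mathfrak{T}}
\newcommand{\RI}{\mathfrak{I}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\Twyn}{T_{\mathsf{Wyn}}}
\newcommand{\Disc}{\mathrm{Disc}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\title{A Short Proof of the Tension Bounds for Information Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prabhakaran and Prabhakaran \cite{PP14b} bounded information complexity from
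below by tension, and bounded tension from below by discrepancy when the inputs
are independent. We give short, self-contained proofs of both theorems. The
main simplification is in the second. We replace its decomposition into
rectangles by clipping two likelihood ratios and integrating over the clipping
level. This also improves the bound: if $X,Y$ are independent, $f$ has
discrepancy at most $\Delta$, and a bit $Z$ equals $f(X,Y)$ with probability at
least $\frac12+\eps$, then the Wyner tension of $(XZ;YZ)$ is at least
$\eps\log\frac{2\eps}{e\Delta}-2$.

An appendix, on which these proofs do not depend, combines the same idea with
Grothendieck's inequality. It shows that, for any distribution on finite input
sets, a protocol whose common output is such a bit $Z$ has information cost at
least $4\eps\log\frac{\eps}{16\Delta}$.
\end{abstract}

\section{Introduction}

Information complexity asks how much two parties must learn about each other's
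inputs in order to compute a function. It is a lower bound on communication
complexity \cite{Yao79}, but it is hard to estimate, since a protocol may
exchange very many messages while revealing very little. Prabhakaran and
Prabhakaran \cite{PP14b} proposed to estimate it through \emph{tension}
\cite{PP14a}, which depends only on the joint distribution of the inputs and
outputs. They proved that tension bounds information complexity and that, for
independent inputs, small discrepancy forces large tension. The purpose of this
note is to prove both theorems, in full, by a few lines of calculation each.

\paragraph{What Tension Measures.}
Suppose we try to explain the dependence between $U$ and $V$ by a third
variable $Q$. Ideally $Q$ makes them independent, and tells the holder of
either one nothing new about the other. Tension records how far from this ideal
every $Q$ must be. If we insist on conditional independence, the least possible
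leakage $I(U;Q|V)+I(V;Q|U)$ is the \emph{Wyner tension} $\Twyn(U;V)$. It equals
Wyner's common information \cite{Wyn75} minus $I(U;V)$.

\subsection{Overview of Results and Techniques}

Inputs and outputs take finitely many values throughout. We prove the following
two results of \cite{PP14b}.
\begin{enumerate}
\item (Theorem~1 there; Theorem~\ref{thm:ic} here.) For arbitrary inputs
$(X;Y)$ and possibly randomized, unequal outputs $(A;B)$, the two-dimensional
information complexity region lies inside a region defined by the tensions of
$(X;Y)$ and $(XA;YB)$.
\item (Theorem~5 there; Theorem~\ref{thm:disc} here.) If $X,Y$ are independent,
$\Disc_{XY}(f)\le\Delta$, and a bit $Z$ satisfies
$\Pr[Z\ne f(X,Y)]\le\frac12-\eps$ with $\eps>0$, then
\begin{equation}\label{eq:old}
\Twyn(XZ;YZ)\ \ge\ \frac{\eps}{2(1-\eps)}\log\frac{\eps}{\Delta}-4 .
\end{equation}
Under the same hypotheses we obtain the lower bound
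$\eps\log\frac{2\eps}{e\Delta}-2$, which implies \eqref{eq:old}.
\end{enumerate}

\subsubsection*{Tension and Information Complexity}
The proof in \cite{PP14b} invokes the monotonicity theorem of \cite{PP14a} to
get an auxiliary variable for the parties' views, and then converts it into one
for their inputs and outputs. We write down the final variable at once. If $Q$
is an auxiliary variable for the inputs and $M$ is the transcript, then $(Q,M)$
works, by the chain rule. The idea is the one behind monotonicity. The gain is
that the monotonicity theorem need not be imported.

\subsubsection*{Discrepancy and Tension}
Most of the work in \cite{PP14b} goes into \eqref{eq:old}. Conditioned on a
value of the auxiliary variable $Q$, the inputs have a product distribution,
and one wants to apply the discrepancy bound to it. To do so, \cite{PP14b}
slices this distribution into rectangles, bounds the measure of the union of
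the small slices, adjoins to $Q$ a bit recording whether the slice is small,
and proves a lemma that turns small supports into mutual information.

We need none of these steps. The conditional distribution has a density
$a(x)b(y)$ with respect to the prior. Clip $a$ and $b$ at height $t$. The
clipped density has correlation at most $t^2\Delta$ with $f$, and the mass
removed is at most $\E(a-t)_++\E(b-t)_+$. The integral of $\E(a-t)_+$ against
$dt/t$ over $t\ge1$ is at most the relative entropy $\E[a\ln a]$, and likewise
for $b$. So a single integration gives the theorem.

\subsection{Related Work}

Braverman and Weinstein \cite{BW12} first bounded information complexity by
discrepancy, for arbitrary input distributions, by simulating a protocol with
sampling and hashing. Kerenidis et al.\ \cite{KLLRX12} extended their method to
the relaxed partition bound. The authors of \cite{PP14b} later reached the
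relaxed partition bound for external information by refining their slicing
construction \cite{PP15}, with an additive loss that depends on the input
alphabets. Rajakrishnan, Sundara Rajan and Prabhakaran \cite{RSP16} state
Corollary~\ref{cor:ic} below, and prove it directly for independent inputs.

Two recent works also argue directly. Sherstov \cite[Appendix~C]{She26} bounds
information complexity in terms of the spectral norm, for every error below
$\frac12$. A small spectral norm implies small discrepancy under the uniform
distribution, whereas \eqref{eq:old} assumes only small discrepancy, under any
product distribution. Cai and Zhu \cite{CZ26} treat inner product and matrix
multiplication by passing from Shannon entropy to min-entropy.

Our ingredients are familiar. Cutting off large likelihood ratios is the idea
of the substate theorem \cite{JRS02}, and is used in \cite{Bra12,BW12}.
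Extending a bound from rectangles to bounded product densities by convexity
goes back at least to Chor and Goldreich \cite{CG88}. Our integral is one half
of the representation of relative entropy by $E_\gamma$ divergences; see Sason
and Verd\'u \cite[Proposition~3]{SV16}. We prove the forms we need. The
contribution is to observe that together they give \eqref{eq:old} immediately,
for all $\eps$ at once and with no dependence on the alphabets.

\section{Preliminaries}

\paragraph{Notation.}
We use $\log$ for base $2$ and $\ln$ for base $e$, and measure information in
bits. Juxtaposition, as in $XZ$, denotes a tuple. The notation $U-Q-V$ means
$I(U;V|Q)=0$, and $s_+=\max(s,0)$. Input values of probability zero are deleted
from the alphabets $\cX$ and $\cY$.

\paragraph{Protocols.}
Alice holds $X$ and Bob holds $Y$. They alternately send messages
$M_1,M_2,\ldots$, each drawn from a distribution determined by the sender's
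input and the earlier messages. They halt with probability one, and all later
messages are empty. We write $M^i=(M_1,\ldots,M_i)$, and $M$ for the whole
list.\footnote{In \cite{PP14b} the transcript is the concatenation of the
messages, which an outsider may be unable to parse. Either input suffices to
parse it, so using the list does not change the information costs.}
Using fresh randomness, Alice draws her output $A$ from a distribution
determined by $(X,M)$, and Bob draws $B$ from one determined by $(Y,M)$.

\paragraph{Information Complexity.}
The cost pair of a protocol is $\big(I(X;M|Y),\,I(Y;M|X)\big)$, and its
information cost is the sum of the two entries. The region $\RI(A;B:X;Y)$
consists of the points that dominate, coordinatewise, the cost pair of some
protocol producing $(A;B)$ from $(X;Y)$ with the prescribed joint distribution.
The infimum of the information cost when $A=B=Z$ is $IC_{XY}(Z)$.

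\paragraph{Discrepancy.}
For $f:\cX\times\cY\to\{0,1\}$, put $F=(-1)^{f(X,Y)}$ and
\[
\Disc_{XY}(f)=\max_{\cX'\subseteq\cX,\ \cY'\subseteq\cY}
\big|\E[F\,\mathbf 1_{\cX'}(X)\,\mathbf 1_{\cY'}(Y)]\big| .
\]
If $\Disc_{XY}(f)\le\Delta$, then
\begin{equation}\label{eq:frac}
\big|\E[F\,u(X)\,v(Y)]\big|\le\Delta
\qquad\text{for all } u:\cX\to[0,1],\ v:\cY\to[0,1].
\end{equation}
To see this, put each $x$ in $\cX'$ with probability $u(x)$ and each $y$ in
$\cY'$ with probability $v(y)$, independently, and average.

\subsection{Tension}

For $c\ge0$, the slice at height $c$ of the tension region \cite{PP14a} is
\[
\RT_c(U;V)=\{(r_1,r_2):\ \exists Q \text{ with }
I(V;Q|U)\le r_1,\ I(U;Q|V)\le r_2,\ I(U;V|Q)\le c\}.
\]
Here $Q$ ranges over discrete variables jointly distributed with $(U,V)$; in
fact finite alphabets suffice \cite{PP14a}. The Wyner tension is
\[
\Twyn(U;V)=\inf_{Q:\ U-Q-V}\ \big(I(U;Q|V)+I(V;Q|U)\big).
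\]

\section{From Tension to Information Complexity}

Following \cite{PP14b}, let $\RR(A;B:X;Y)$ be the set of $s\in\Real_+^2$ such
that\footnote{Here $s+S=\{s+r:r\in S\}$. The definition of a translate in
\cite{PP14b} is printed with the opposite sign, but the proofs there use this
one.}
\[
s+\RT_c(Y;X)\subseteq\RT_c(YB;XA)\qquad\text{for every }c\ge0 .
\]
This set is upward closed, because each $\RT_c$ is. Also let
\[
\delta_1=H(B|Y)-H(AB|XY),\qquad \delta_2=H(A|X)-H(AB|XY).
\]

\begin{theorem}\label{thm:ic}
$\RI(A;B:X;Y)\subseteq(\delta_1,\delta_2)+\RR(A;B:X;Y)$. In particular, if
$\delta_1,\delta_2\ge0$, then $\RI(A;B:X;Y)\subseteq\RR(A;B:X;Y)$.
\end{theorem}

\begin{proof}
Fix a protocol, and set $s_1=I(X;M|Y)-\delta_1$ and $s_2=I(Y;M|X)-\delta_2$.
By upward closure, it suffices to show $(s_1,s_2)\in\RR(A;B:X;Y)$. Take any $Q$
jointly distributed with $(X,Y)$, and run the protocol with randomness
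independent of $(X,Y,Q)$. We check the three coordinates of the auxiliary
variable $QM$.

The chain rule gives $H(XA|YB)=H(X|Y)-\delta_1$. Since $B$ is drawn from
$(Y,M)$, we have $H(XA|YBQM)\ge H(X|YBQM)=H(X|YQM)$. Subtracting,
\begin{equation}\label{eq:one}
I(XA;QM|YB)\ \le\ I(X;QM|Y)-\delta_1\ =\ s_1+I(X;Q|YM)\ \le\ s_1+I(X;Q|Y),
\end{equation}
where the last step is $I(X;Q|YM)\le I(XM;Q|Y)=I(X;Q|Y)$. By symmetry,
\begin{equation}\label{eq:two}
I(YB;QM|XA)\ \le\ s_2+I(Y;Q|X).
\end{equation}
If Alice sends $M_i$, then
$I(X;Y|QM^i)\le I(XM_i;Y|QM^{i-1})=I(X;Y|QM^{i-1})$, and similarly if Bob does.
Iterating,\footnote{If the number of rounds is unbounded, let $i\to\infty$. The
posterior of $(X,Y)$ given $QM^i$ converges almost surely to its posterior
given $QM$, and mutual information on a fixed finite alphabet is bounded and
continuous.}
and using that the outputs are drawn locally,
\begin{equation}\label{eq:three}
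I(XA;YB|QM)\ =\ I(X;Y|QM)\ \le\ I(X;Y|Q).
\end{equation}
Taking $Q$ constant in \eqref{eq:one} and \eqref{eq:two} shows $s_1,s_2\ge0$.
By \eqref{eq:one}--\eqref{eq:three}, if $Q$ witnesses $r\in\RT_c(Y;X)$, then
$QM$ witnesses $(s_1,s_2)+r\in\RT_c(YB;XA)$.
\end{proof}

\begin{corol}\label{cor:ic}
$IC_{XY}(Z)\ge\Twyn(XZ;YZ)-\Twyn(X;Y)+I(X;Z|Y)+I(Y;Z|X)$. In particular,
$IC_{XY}(Z)\ge\Twyn(XZ;YZ)$ when $X,Y$ are independent.
\end{corol}

\begin{proof}
When $A=B=Z$, we have $\delta_1=I(X;Z|Y)$ and $\delta_2=I(Y;Z|X)$. If $X-Q-Y$,
then $XZ-QM-YZ$ by \eqref{eq:three}. Add \eqref{eq:one} and \eqref{eq:two}, and
take the infimum over such $Q$ and over protocols. For independent inputs, a
constant $Q$ shows $\Twyn(X;Y)=0$.
\end{proof}

\section{From Discrepancy to Tension}

\begin{theorem}\label{thm:disc}
Let $X,Y$ be independent, and let $f:\cX\times\cY\to\{0,1\}$ have
$\Disc_{XY}(f)\le\Delta$. Let $Z$ be a bit, jointly distributed with $(X,Y)$,
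with $\Pr[Z\ne f(X,Y)]\le\frac12-\eps$, where $0<\eps\le\frac12$. Then
\[
\Twyn(XZ;YZ)\ \ge\ \eps\log\frac{2\eps}{e\Delta}-2 .
\]
In particular, \eqref{eq:old} holds.
\end{theorem}

\begin{proof}
We may assume $\eps\ge\Delta$, since otherwise both lower bounds are negative.
The displayed bound then implies \eqref{eq:old}, because $2(1-\eps)\ge1$ and
$\eps\log\frac e2<1$.

Let $XZ-Q-YZ$. Then $X-Q-Y$, and $Z$ is a function of $Q$, as
$H(Z|Q)\le I(XZ;YZ|Q)=0$. Since $Z$ is one bit and $X,Y$ are independent,
\[
I(XZ;Q|YZ)=H(X|YZ)-H(X|YZQ)\ \ge\ H(X)-1-H(X|Q)=I(X;Q)-1,
\]
and symmetrically for $Y$. So it is enough to prove
\begin{equation}\label{eq:goal}
I(X;Q)+I(Y;Q)\ \ge\ \eps\log\frac{2\eps}{e\Delta}.
\end{equation}

\emph{Clip.} Fix a value $q$ of $Q$, and consider the likelihood ratios
\[
a=\frac{\prob_{X|Q}(X|q)}{\prob_X(X)},\qquad
b=\frac{\prob_{Y|Q}(Y|q)}{\prob_Y(Y)} .
\]
Under the unconditioned distribution of $(X,Y)$, they are independent and have
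mean $1$. Since $X-Q-Y$, the bias $D(q)=|\E[F\mid Q=q]|$ equals $|\E[Fab]|$.
For every $t\ge1$,
\[
0\ \le\ ab-\min(a,t)\min(b,t)\ \le\ (a-t)_+\,b+a\,(b-t)_+ .
\]
Applying \eqref{eq:frac} to $\min(a,t)/t$ and $\min(b,t)/t$, we get
\begin{equation}\label{eq:clip}
D(q)\ \le\ t^2\Delta+\E(a-t)_++\E(b-t)_+ .
\end{equation}

\emph{Integrate.} For every $s\ge0$,
\[
\int_1^\infty (s-t)_+\,\frac{dt}{t}\ \le\ s\ln s-s+1 ;
\]
this is an equality for $s\ge1$, and for $s<1$ the left side is zero and the
right side is nonnegative. Integrating \eqref{eq:clip} against $dt/t$ over
$[1,T]$, where $T=\sqrt{2\eps/\Delta}$, and using $\E a=\E b=1$, we obtain
\[
D(q)\ln T\ \le\ \tfrac12T^2\Delta+\E[a\ln a]+\E[b\ln b].
\]
Now average over $q$. The last two terms become $I(X;Q)\ln2$ and $I(Y;Q)\ln2$.
Since $Z$ is a function of $Q$, we have $\E D(Q)\ge\E[(-1)^ZF]\ge2\eps$. Hence
\[
\eps\ln\frac{2\eps}{\Delta}\ \le\ \eps+\big(I(X;Q)+I(Y;Q)\big)\ln2,
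\]
which is \eqref{eq:goal}.
\end{proof}

\paragraph{Remark:}
The integration is what gives the theorem at full strength. Using
\eqref{eq:clip} at one level $t$, with the bound
$(s-t)_+\ln t\le s\ln s-s+1$, gives only
$I(X;Q)+I(Y;Q)\ge(2\eps-t^2\Delta)\log t$. At $\eps=\frac12$ this falls short
of \eqref{eq:old} by an unbounded amount as $\Delta\to0$, whatever the choice
of $t$.

\appendix
\section{Correlated Inputs and the Optimal Constant}

Nothing above depends on this appendix. Here we show that, for information
cost, clipping and integrating also works without independence. The price is
one outside result, Grothendieck's inequality with Krivine's constant
\cite{Kri79}: with $K=1.783$, every finite real matrix $(c_{xy})$ and all unit
vectors $U_x,V_y$ in a real Hilbert space satisfy
\[
\sum_{x,y}c_{xy}\langle U_x,V_y\rangle\ \le\
K\max_{\xi_x,\eta_y\in\{\pm1\}}\sum_{x,y}c_{xy}\,\xi_x\eta_y .
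\]
Its use with discrepancy follows Linial and Shraibman \cite{LS09}, and the use
of square roots of transcript probabilities follows Bar-Yossef et al.\
\cite{BJKS04}.

\begin{theorem}\label{thm:corr}
Let $(X,Y)$ have any distribution on a finite set $\cX\times\cY$, and let
$\Disc_{XY}(f)\le\Delta$. A protocol in which both parties output the same bit
$Z$, with $\Pr[Z\ne f(X,Y)]\le\frac12-\eps$ and $\eps>0$, has information cost
at least $4\eps\log\frac{\eps}{16\Delta}$.
\end{theorem}

\begin{proof}
Assume $\eps>16\Delta$, as otherwise there is nothing to prove. The two outputs
are equal and are independent given $(X,Y,M)$, so $Z$ is determined both by
$(X,M)$ and by $(Y,M)$. Alice can therefore announce it at no cost, and we may
assume $Z=z(M)$. Grouping the messages by sender gives a factorization
$\prob(m|x,y)=\alpha_m(x)\beta_m(y)$. Wherever the denominators are positive,
put
\[
u_m(x)=\frac{\alpha_m(x)^2}{\prob(m|x)},\qquad
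v_m(y)=\frac{\beta_m(y)^2}{\prob(m|y)},\qquad
r=u_m(x)v_m(y)=\frac{\prob(m|x,y)^2}{\prob(m|x)\,\prob(m|y)} .
\]
Regard $r$ as a function of $(X,Y,M)$. The information cost is $\E\log r$, and
$\E r^{-1/2}=\E\sum_m\sqrt{\prob(m|X)\prob(m|Y)}\le1$ by Cauchy--Schwarz.

\emph{Clip.} The unit vectors
$h_\sigma=\sigma^{-1/2}\mathbf 1_{(0,\sigma)}\in L^2(0,\infty)$ satisfy
$\langle h_\sigma,h_\tau\rangle=\min(\sqrt{\sigma/\tau},\sqrt{\tau/\sigma})$.
For $t>0$, define unit vectors
\[
U_x=\bigoplus_m(-1)^{z(m)}\sqrt{\prob(m|x)}\;h_{u_m(x)},\qquad
V_y=\bigoplus_m\sqrt{\prob(m|y)}\;h_{t/v_m(y)},
\]
where a summand is zero if its probability is zero. For $(x,y)$ in the support,
\[
\sqrt t\,\langle U_x,V_y\rangle=\sum_m(-1)^{z(m)}\,\prob(m|x,y)\min(1,t/r).
\]
A pair of sign vectors splits $\cX\times\cY$ into four rectangles, so
Grothendieck's inequality gives $\E[(-1)^ZF\min(1,t/r)]\le4K\Delta\sqrt t$.
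Hence
\begin{equation}\label{eq:clip2}
2\eps\ \le\ 4K\Delta\sqrt t+\E(1-t/r)_+ .
\end{equation}

\emph{Integrate.} For all $r>0$,
\[
\int_e^\infty(1-t/r)_+\,\frac{dt}{t}\ \le\ \ln r-2+2r^{-1/2}.
\]
Indeed, the right side is always nonnegative, and for $r\ge e$ the left side is
$\ln r-2+e/r$, with $e/r\le2r^{-1/2}$. Integrate \eqref{eq:clip2} against
$dt/t$ over $[e,T]$, where $\sqrt T=\eps/(2K\Delta)>4$. This gives
$2\eps(\ln T-1)\le4\eps+\E\ln r$, that is,
\[
\E\ln r\ \ge\ 4\eps\ln\frac{\eps}{2Ke^{3/2}\Delta}.
\]
Finally, $2Ke^{3/2}<16$.
\end{proof}

\paragraph{Remark:}
The factor $4$ cannot be increased. Inner product on uniform $n$-bit inputs has
discrepancy at most $2^{-n/2}$ (see \cite{CG88}), so the theorem gives a cost
of at least $2\eps n-4\eps\log\frac{16}{\eps}$. On the other hand, with
probability $2\eps$ Alice can send $X$ and have Bob return the answer, and
otherwise announce a random output. This protocol has error $\frac12-\eps$ and
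information cost at most $2\eps(n+1)$.

\end{document}
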